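# Approximating Covered Logic Programs by Slowly Growing Networks — The Role of the Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bader, Hitzler and Witzel approximate covered logic programs by connectionist systems whose size is, in general, exponential in the number $l$ of correctly computed atoms. We ask how much can be saved by changing the embedding of interpretations into real vectors. For every finite covered program and every non-decreasing unbounded function $g$, we construct one embedding into the plane under which a single hidden layer of $g(l)$ sigmoidal or rectifier units suffices for all large $l$. In three dimensions, the standard embedding can be kept as the first coordinate. These embeddings depend on the program and on $g$, and the weights are unrestricted.

A program with one clause shows that, for the usual activation functions, $g$ cannot be constant under any embedding. For rectifier networks of bounded depth, the same program needs exponential size infinitely often in three situations: in dimension one; in dimension two, if $O(l)$ output digits must determine $l$ atoms; and in every dimension, if in addition the weights are at most $2^{O(l)}$. The last bound also holds for logistic units.

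## 1 Introduction

A first-order logic program acts on infinite sets of atoms, while a connectionist system acts on vectors of fixed length. The usual link between the two is an embedding of interpretations into the reals. It turns the single-step operator of the program into a real function, which a network can approximate [14; 13].

Bader, Hitzler and Witzel [5] made this approach constructive for covered programs. Their networks spend one or two hidden units on each truth assignment to the relevant body atoms, and so have exponential size. They also proposed spreading interpretations over several input and output units. This was carried out in [4; 3], again with networks that tabulate the operator. As observed in [2], however, the approximation theorem holds for any homeomorphic copy of the space of interpretations. We know of no earlier work on how small the networks can become when this freedom is used.

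In this paper, we will show that two input units suffice to make the size grow as slowly as we please, and we will prove lower bounds which delimit this result. The table gives the outcome for the worst finite covered programs, under the best embedding into $\mathbb R^d$, for rectifier networks with any fixed number of hidden layers. *Linear resolution* means that $O(l)$ digits of the output determine the first $l$ atoms, as in [5].

| | any embedding | linear resolution | linear resolution and weights $2^{O(l)}$ |
|---|---|---|---|
| $d=1$ | exponential | exponential | exponential |
| $d=2$ | arbitrarily slow | exponential | exponential |
| $d\ge3$ | arbitrarily slow | arbitrarily slow | exponential |

Here "exponential" means that $2^{\Omega(l)}$ units are needed for infinitely many $l$. No entry can be improved to "bounded". The constructions, the last column and the impossibility of bounded size also hold for the logistic networks of [5].

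Several known results are related. Networks of fixed size are universal for specially designed activation functions [18; 23]. For the usual ones they are not [23], but this concerns functions given in fixed coordinates, and does not exclude that a good embedding makes a given operator easy. A gap between one and two dimensions occurs in the simulation of Turing machines by piecewise linear maps [15].

It is also well understood that an encoding can hide computation [10], and our embeddings do contain precomputed values of the operator. For a single accuracy this is easy to exploit. The difficulty is that one embedding must serve for input and output and for all accuracies, so that everything precomputed must eventually be reproduced by the network.

Section 2 fixes the setting. Section 3 gives the construction in three dimensions, together with a version for iteration. Section 4 contains the main construction, in the plane. The lower bounds follow in Section 5, and open problems in Section 6.

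## 2 Preliminaries

### 2.1 Logic Programs

We refer to [17] for logic programming. Programs are finite sets of clauses over a language with infinite Herbrand base. A program $P$ is *covered* if every variable in the body of a clause also occurs in its head. The *single-step operator* $T_P$ sends an interpretation to the set of heads of those ground instances of clauses whose bodies it satisfies.

We fix a bijective level mapping $\|\cdot\|$ from the ground atoms to $\mathbb N=\{1,2,\dots\}$. It identifies interpretations with points of the Cantor space $X=\{0,1\}^{\mathbb N}$. We write $T$ for $T_P$ and $x|_l$ for the first $l$ bits of $x$.

A function on $X$ is *determined at level $l$* if it depends only on $x|_l$. By compactness, every locally constant function is determined at some level. If $P$ is covered, each bit of $Tx$ depends on finitely many bits of $x$, so $T$ is continuous. Our constructions use no other property of $P$.

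**Example 2.1.** *Over a constant $a$ and unary function symbols $f_0,f_1$, let $P^*$ consist of the clause*
$$p(Y)\leftarrow p(f_0(Y)).$$
*Put $\|p(a)\|=1$ and $\|p(f_e(t))\|=2\|p(t)\|+e$. Then $(Tx)_k=x_{2k}$.*

### 2.2 Connectionist Systems

Networks are feed-forward. Unless stated otherwise, a hidden unit applies an activation function to an affine function of its inputs. Output units are affine. The *size* of a network is its number of hidden units.

A continuous function $\sigma$ is *sigmoidal* if it has limits $0$ and $1$ at $-\infty$ and $+\infty$, and a non-zero derivative at some point $t_0$. Examples are the *logistic* function $1/(1+e^{-t})$ and the *ramp* $\min(1,\max(0,t))$. A ramp is the difference of two *rectifiers* $\max(0,\cdot)$, so constructions with ramps carry over to rectifiers at twice the size.

**Lemma 2.2.** With one hidden layer of sigmoidal units, the following can be uniformly approximated with arbitrarily small error:

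(a) a real-valued affine function on a compact set, using one unit;

(b) any finite family of functions which are constant on each of $m$ given disjoint compact intervals, using $m-1$ units altogether.

*Proof.* For (a), the function $(\sigma(t_0+\zeta f)-\sigma(t_0))/(\zeta\sigma'(t_0))$ tends to $f$ as $\zeta\to0$. For (b), follow [5, Section 4]: place a steep unit in each gap, and take the jumps as output weights. □

### 2.3 Embeddings and Accuracy

An *embedding* is a continuous injection $\iota:X\to\mathbb R^d$. We use the maximum norm $|\cdot|$. The *resolution* of $\iota$ at level $l$ is
$$\delta_l:=\min\{|\iota(x)-\iota(y)| : x|_l\ne y|_l\}.$$
It is positive and non-increasing in $l$. The bounded set $\iota(X)$ contains $2^l$ points at mutual distance at least $\delta_l$, so
$$\delta_l=O(2^{-l/d}).\tag{1}$$
We say that $\iota$ has *linear resolution* if $\delta_l\ge2^{-Cl}$ for some $C$ and all $l$.

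**Definition 2.3.** A map $F:\mathbb R^d\to\mathbb R^d$ is *$l$-accurate* if
$$|F(\iota(x))-\iota(Tx)|<\delta_l/2\quad\text{for all }x\in X.$$

In this case every point of $\iota(X)$ nearest to the output encodes an interpretation which agrees with $Tx$ on the first $l$ atoms. By (1), the numerical error is also exponentially small in $l$.

**Example 2.4.** *The standard embedding with base $b\ge3$ is $R(x)=\sum_kx_kb^{-k}$. Let $R_L$ be the sum of its first $L$ terms. Then $0\le R-R_L\le b^{-L}/2$ and $\delta_l\ge b^{-l}/2$. For $P^*$, the method of [5] gives $l$-accurate networks of size $O(4^l)$ with weights $2^{O(l)}$.*

## 3 Constructing Embeddings in Three and More Dimensions

In this section and the next, we fix a covered program, a sigmoidal function, and a non-decreasing unbounded function $g:\mathbb N\to\mathbb R$.

For a single accuracy, we could embed $x$ as $(R(x),\eta R(Tx))$ with tiny $\eta$. The second coordinate is a *hint*. The network can amplify it, but need not reproduce it, because it lies below the permitted error.

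To serve all accuracies, we use a sequence of finite hints of rapidly increasing length. By the time a hint has to be reproduced, the network can afford a table for it. Consecutive hints go into different coordinates, so that each can be read before its predecessor has become cheap. With delay coordinates, as in [20], the same idea handles any fixed number $n$ of iterations, which is the setting of [5, Theorem 3.6].

**Theorem 3.1.** For every $n\ge1$ there is an embedding $\iota:X\to\mathbb R^{2n+1}$ with first coordinate $R$ such that, for all large $l$, some network $F$ with one hidden layer of at most $g(l)$ sigmoidal units satisfies
$$|F^t(\iota(x))-\iota(T^tx)|<b^{-l}/4\qquad(x\in X,\ 1\le t\le n).$$
In particular, $\iota$ has linear resolution and $F$ is $l$-accurate.

*Proof.* Put $L_1=1$. Given $L_j$, choose $m_j\ge L_j$ such that $R_{L_j+1}\circ T^k$ is determined at level $m_j$ for all $k\le n+1$. Then choose $L_{j+1}>m_j$ with $g(L_{j+1})\ge2^{m_j}+2n$. Let $\eta_0=1$ and $\eta_j=\eta_{j-1}b^{-L_{j+1}}/6$. For $e\in\{0,1\}$ and $k\ge1$, define
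$$V_{e,k}(x):=\sum_{i\ge1,\ i\equiv e\ (\mathrm{mod}\ 2)}\eta_iR_{L_i+1}(T^kx).$$
The terms with $i\ge i_0$ add up to at most $\eta_{i_0}$. The coordinates of $\iota$ are $R$ and the $V_{e,k}$ with $k\le n$.

Let $j\ge3$ and $L_{j-1}<l\le L_j$. Write $\gamma=b^{-l}$, $m=m_{j-2}$ and $e^*=j\bmod2$. Let $W_{e,k}$ be the part of $V_{e,k}$ with $i\le j-2$. Then
$$|V_{e,k}-W_{e,k}|\le\frac\gamma6,\qquad\left|\frac{V_{e^*,1}(x)-W_{e^*,1}(x)}{\eta_j}-R(Tx)\right|\le\frac\gamma6.\tag{2}$$
For the second inequality, note that both the quotient and $R(Tx)$ exceed $R_{L_j+1}(Tx)$ by an amount in $[0,\gamma/6]$.

For $k\le n+1$, the function $W_{e,k}$ is determined at level $m<l$. For each prefix of length $m$, take the smallest interval containing the corresponding values of $R$, and enlarge it by $\gamma/4$ on both sides. These $2^m$ intervals are disjoint. On them, define step functions $w_{e,k}$ by $w_{e,k}(R(x))=W_{e,k}(x)$. Let $\Phi$ map $(u,(v_{e,k}))$ to
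$$u'=\frac{v_{e^*,1}-w_{e^*,1}(u)}{\eta_j},\qquad v'_{e,k}=v_{e,k+1}\ \ (k<n),\qquad v'_{e,n}=w_{e,n+1}(u).$$

We have $V_{e,k}\circ T=V_{e,k+1}$, and likewise for $W$. Together with (2), this gives the following description of $\Phi^t(\iota(x))$, by induction on $t\le n$. Its coordinate $u$ is within $\gamma/6$ of $R(T^tx)$. Its coordinate $v_{e,k}$ equals $V_{e,k}(T^tx)$ if $k\le n-t$, and $W_{e,k}(T^tx)$ otherwise. Thus $\Phi^t$ has error at most $\gamma/6$.

The map $\Phi$ is affine over each of the intervals. The orbits just described are bounded, and their first coordinates stay at least $\gamma/12$ away from the endpoints. So any $F$ which is sufficiently close to $\Phi$ on a large compact part of its domain has error below $\gamma/4$ for $n$ steps. By Lemma 2.2, such an $F$ needs $2^m-1$ units for the step functions and one unit for each $v_{e,k}$. The total is at most $g(L_{j-1})\le g(l)$. □

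## 4 Constructing an Embedding in the Plane

In the plane, only one coordinate is left for hints. A new hint cannot be read until the previous one can be removed by a table, and that happens long after the previous one has ceased to be accurate enough. In between, the network must work without a sufficiently accurate hint.

We will let different interpretations pass through this period at different times. If $x$ and $Tx$ agree up to a high level, the network can copy its input. If $x$ lies in a set which $T$ maps into its complement, we can write $Tx$ into the first coordinate of $\iota(x)$ without writing $T^2x$ into that of $\iota(Tx)$.

### 4.1 Partitioning the Interpretations

Seven sets of these two kinds cover $X$. The proof is the colour reduction of Cole and Vishkin [9].

**Lemma 4.1.** For every $L$ there is a partition of $X$ into clopen, possibly empty sets $E_0,\dots,E_6$ such that $E_0=\{x: x|_L=(Tx)|_L\}$ and $T(E_i)\cap E_i=\emptyset$ for $i\ge1$.

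*Proof.* Call a locally constant colouring $c$ of $X$ *proper* if $c(x)\ne c(Tx)$ for all $x\notin E_0$. The colouring $x\mapsto x|_L$ is proper.

Given a proper $c$ with $q$ colours, write the colours with $\lceil\log_2q\rceil$ bits. Let $k(x)$ be the first position where $c(x)$ and $c(Tx)$ differ, or $1$ if there is none. Let $c'(x)$ be the pair of $k(x)$ and the $k(x)$-th bit of $c(x)$. If $c'(x)=c'(Tx)$, then $c(x)$ and $c(Tx)$ agree in position $k(x)$, which forces $x\in E_0$. So $c'$ is proper.

It has at most $2\lceil\log_2q\rceil$ colours, and this is less than $q$ when $q\ge7$. Repeat until at most six colours remain, and remove $E_0$ from the colour classes. □

### 4.2 Defining the First Coordinate

We use base $b=4$ and start with $L_0=0$, $\tau_0=1$ and $U_0=0$. Stage $j\ge1$ has two levels $K_j,L_j$ with $L_{j-1}<K_j<L_j$, chosen below, and a clopen set $X_j$.

If $j\equiv1\pmod7$, we call the stage *stationary*, and let $X_j,\dots,X_{j+6}$ be the sets $E_0,\dots,E_6$ for $L=L_j$. Let $\chi_j$ be the indicator function of $X_j$. Put $\beta_j=0$ in stationary stages and $\beta_j=\chi_j$ in all others.

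**Definition 4.2.** Let $\alpha_j:=4^{-L_j-3}$, $\lambda_j:=\alpha_j\tau_{j-1}$, $\tau_j:=\alpha_j\lambda_j$, and
$$\begin{aligned}U_j(x)&:=U_{j-1}(x)+\tau_{j-1}\beta_j(x)R_{L_j}(Tx)+\lambda_jR_{L_j}(x),\\ H_j(x)&:=U_{j-1}(Tx)+\lambda_jR_{K_j+1}(Tx).\end{aligned}$$
The first coordinate is $u:=\lim_jU_j$. The $H_j$ will be the hints.

To choose the levels, we use the numbers
$$n_j:=4^{L_1+\dots+L_j},\qquad r_j:=13\prod_{1\le m<j}\bigl(1+2^{K_m+1}n_{m-1}\bigr).$$
At stage $j$, first choose $K_j>L_{j-1}$ with
$$g(K_j)\ge4n_{j-1}r_j.\tag{3}$$
This fixes $r_{j+1}$, which does not depend on $L_j$. Then choose $L_j>K_j$ such that
$$g(L_j)\ge3r_{j+1},\tag{4}$$
and such that $\chi_m\circ T$ and $H_m\circ T$ are determined at level $L_j$ for all $m<j$.

**Lemma 4.3.** Put $a_j=1$ in stationary stages and $a_j=\alpha_j$ otherwise.

(a) We have $0\le u-U_j\le\tau_j/3$. The function $U_j$ takes at most $n_j$ values, any two of which are at least $\tau_j$ apart, and $U_j(x)$ determines $x|_{L_j}$.

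(b) If $l\le L_j$ and $x|_l\ne y|_l$, then $|u(x)-u(y)|\ge\frac23\lambda_j4^{-l}$.

(c) If $x\in X_j$, then $|u(Tx)-H_j(x)|\le\lambda_j4^{-K_j}/12$.

(d) If $x\in X_j$, then $\bigl|u(Tx)-U_{j-1}(Tx)-a_j\bigl(u(x)-U_{j-1}(x)\bigr)\bigr|\le\tau_j$.

*Proof.* The summands of $u(x)$ occupy disjoint blocks of a base-4 expansion with digits $0$ and $1$. In such an expansion, the digits after a position of weight $\omega$ contribute at most $\omega/3$. This gives (a) and (b).

Let $x\in X_j$. Then $\beta_j(Tx)=0$, either by definition or by Lemma 4.1. Hence
$$u(Tx)-U_{j-1}(Tx)\in\lambda_jR_{L_j}(Tx)+[0,\tau_j/3],$$
and $H_j(x)$ is the truncation of $u(Tx)$ after the position of weight $\lambda_j4^{-K_j-1}$. This proves (c).

For (d), we check that $a_j(u(x)-U_{j-1}(x))$ lies in the same interval. In a stationary stage this follows from $x|_{L_j}=(Tx)|_{L_j}$. In any other stage, $u(x)-U_{j-1}(x)\in\tau_{j-1}R_{L_j}(Tx)+[0,\lambda_j/3]$, and we multiply by $\alpha_j$. □

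Parts (c) and (d) give two ways of obtaining $u(Tx)$. Accordingly, Lemma 2.2 provides two *decoders* for each stage $j$. These are networks with one hidden layer and two inputs $(u,h)$:

- $G'_j$ has one unit and is within $\tau_j$ of $h$ on $[0,1]^2$.
- $G''_j$ has at most $2n_{j-1}$ units. It is within $\tau_j$ of $w'+a_j(u-w)$ whenever $w,w'$ are values of $U_{j-1}$ and both $u-w$ and $h-w'$ lie in $[0,\tau_{j-1}/2]$.

By starting with smaller errors and perturbing the weights, we may assume that every hidden unit has a non-zero weight on $h$. Each decoder then tends to a constant as $h\to+\infty$, and to a constant as $h\to-\infty$, uniformly for $u\in[0,1]$. A large value of $|h|$ therefore switches it off.

For $i\ge1$, choose $\theta_i\in(0,1/8]$ such that, for $i<j\le i+13$, both decoders of stage $j$ are within $\tau_j/r_j$ of the respective limit whenever $u\in[0,1]$ and $|h|\ge1/(2\theta_i)$.

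### 4.3 Defining the Second Coordinate

For $x\in X_i$, let $k_i(x)$ be the least $k\ge1$ with $x\in X_{i+k}$. Since each group of seven stages partitions $X$, we have $k_i(x)\le13$. For $x\notin X_i$, put $k_i(x)=0$.

**Definition 4.4.** Let $V_0=0$ and $\eta_0=\theta_0=1$. For $i\ge1$, choose $\eta_i>0$ such that $15\eta_i\le\eta_{i-1}\theta_{i-1}\tau_{i+15}$ and distinct values of the locally constant function $V_{i-1}$ are at least $15\eta_i$ apart. Put
$$V_i(x):=V_{i-1}(x)+\chi_i(x)\,\eta_i\bigl(k_i(x)+\theta_iH_{i+k_i(x)}(x)\bigr).$$
Finally, let $v:=\lim_iV_i$ and $\iota:=(u,v)$.

All hints lie in $[0,1/3]$, so the $i$-th increment is at most $14\eta_i$. It follows that
$$0\le v-V_i\le15\eta_{i+1}\le\eta_i\theta_i\tau_{i+16}.\tag{5}$$
Both coordinates are uniform limits of locally constant functions, and $u$ is injective by Lemma 4.3(b). Thus $\iota$ is an embedding.

Now fix a stage $j\ge17$. The *type* of $x$ is the triple $(i,V_{i-1}(x),k_i(x))$, where $i$ is the largest index below $j$ with $x\in X_i$. Every type $t=(i,w,k)$ satisfies $j\le i+k\le i+13$. We associate with it the affine function and the interval
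$$h_t(z):=\frac{z-w-k\eta_i}{\eta_i\theta_i},\qquad J_t:=h_t^{-1}([0,1]).$$

**Lemma 4.5.** There are at most $r_j$ types, and their intervals are pairwise disjoint. For a type $t=(i,w,k)$, the following hold.

(a) If $x$ has type $t$, then $0\le h_t(v(x))-H_{i+k}(x)\le\tau_j$. In particular, $v(x)\in J_t$.

(b) If $x$ has another type, then $|h_t(v(x))|\ge1/(2\theta_i)$.

*Proof.* The first two entries of the type of $x$ are determined by the set of $m<j$ with $x\in X_m$, together with the values $H_m(x)$ for these $m$. The function $H_m$ takes at most $2^{K_m+1}n_{m-1}$ values, and the third entry takes at most 13. This gives the bound $r_j$.

Part (a) follows from (5), since $i+16\ge j$.

For (b), suppose that $(V_{i-1}(x),k_i(x))=(w,k)$. Then $x\in X_i$, and the next set containing $x$ has index $i+k\ge j$, so $x$ would have type $t$. The two pairs therefore differ. By the choice of $\eta_i$, the number $V_{i-1}(x)+k_i(x)\eta_i$ is then at least $\eta_i$ away from $w+k\eta_i$. By (5), it is within $\eta_i\theta_i$ of $v(x)$. Hence $|v(x)-w-k\eta_i|\ge\eta_i/2$.

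Finally, let $t'\ne t$ be a type with first entry $i'\ge i$. Both $J_t$ and $J_{t'}$ have length at most $\eta_i/8$. By (a) and (b), $J_{t'}$ contains a point at distance at least $\eta_i/2$ from the left endpoint of $J_t$. So the two intervals are disjoint. □

### 4.4 Assembling the Network

**Theorem 4.6.** Let a finite covered program, a sigmoidal function and a non-decreasing unbounded $g$ be given. Then there is an embedding $\iota:X\to\mathbb R^2$ such that, for all large $l$, some network with one hidden layer of at most $g(l)$ units is $l$-accurate.

*Proof.* Take $\iota$ from Definition 4.4. Let $j\ge17$ and $L_{j-1}<l\le L_j$, and put $\gamma=\lambda_j4^{-l}$. Then $\gamma\ge64\tau_j$. By Lemma 4.3(b), it suffices to achieve an error below $\gamma/3$.

*First output.* For a type $t=(i,w,k)$, let $G_t=G''_j$ if $i+k=j$ and $l>K_j$. Otherwise let $G_t=G'_j$.

For $t'\ne t$, the function $h_{t'}$ has constant sign on $J_t$, because the intervals are disjoint. This sign selects one of the two limits of $G_{t'}$. Let $s_t$ be the sum of the selected limits over all $t'\ne t$. By Lemma 2.2, there is a network $S$ with at most $r_j$ units which is within $\tau_j$ of $s_t$ on each $J_t$. Define
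$$F_1(u,v):=\sum_tG_t(u,h_t(v))-S(v).$$
As the $h_t$ are affine, this network has one hidden layer.

Let $x$ have type $t=(i,w,k)$, and write $h=h_t(v(x))$. By Lemma 4.5(b) and the choice of the $\theta_i$, each summand with $t'\ne t$ is within $\tau_j/r_j$ of its selected limit. So
$$|F_1(\iota(x))-G_t(u(x),h)|\le2\tau_j.$$

Suppose that $G_t=G'_j$. Then either $i+k>j$, or $i+k=j$ and $l\le K_j$. In both cases $\lambda_{i+k}4^{-K_{i+k}}\le\gamma$. Since $x\in X_{i+k}$, Lemmas 4.5(a) and 4.3(c) give
$$|G_t(u(x),h)-u(Tx)|\le2\tau_j+\gamma/12.$$

Suppose that $G_t=G''_j$. Then $x\in X_j$. We have $u(x)-U_{j-1}(x)\in[0,\tau_{j-1}/3]$ and $h-U_{j-1}(Tx)\in[0,\lambda_j/3+\tau_j]$, so the specification of $G''_j$ applies. With Lemma 4.3(d), it gives $|G_t(u(x),h)-u(Tx)|\le2\tau_j$.

In either case, the first output has error at most $4\tau_j+\gamma/12<\gamma/3$.

*Second output.* By (5), $V_{j-16}(Tx)$ is within $\tau_j$ of $v(Tx)$. It depends only on the values $\chi_m(Tx)$ and $H_m(Tx)$ with $m\le j-3$, and is therefore determined at level $L_{j-2}$. By Lemma 4.3(a), it is a step function of $u(x)$ on at most $n_{j-2}\le r_j$ disjoint compact intervals. So $r_j$ further units give the second output with error at most $2\tau_j$.

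*Size.* If $l\le K_j$, every decoder has one unit, and by (4) the size is at most $3r_j\le g(L_{j-1})\le g(l)$. If $l>K_j$, then by (3) it is at most $2n_{j-1}r_j+2r_j\le g(K_j)\le g(l)$. □

Applying Theorems 3.1 and 4.6 to the ramp and to $g/2$ gives the same statements for rectifiers. Higher dimensions are reached by adding zero coordinates.

## 5 Bounding the Size from Below

From now on, $T$ is the operator of the program $P^*$ from Example 2.1. We split $x$ into *registers* $x^0,x^1,\dots$, where $x^i_k=x_{2^i(2k-1)}$. Then
$$T(x^0,x^1,x^2,\dots)=(x^1,x^2,\dots).$$
If $x^i$ and $y^i$ differ within their first $s$ bits, then
$$|\iota(T^ix)-\iota(T^iy)|\ge\delta_{2s}.\tag{6}$$

We will use two published counting results. In both, $d$ is fixed.

**(A)** Any $m$ real polynomials of degree at most $k\ge1$ in $d$ variables realise $O((km)^d)$ sign vectors in $\{-,0,+\}^m$ [19].

**(B)** Fix a family of subsets of $\mathbb R^d$ which is definable in an o-minimal expansion of the real field. Then the points of $\mathbb R^d$ realise $O(m^d)$ membership patterns with respect to any $m$ members of the family [7; 1].

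A map has *$M$ pieces* if it agrees at each point with one of $M$ fixed polynomial maps. Consider a network of size $N$ with a fixed number $D$ of hidden layers, whose activation functions are piecewise polynomial of degree at most $k\ge1$ with at most two breakpoints. Once the branches used in earlier layers are fixed, the inputs of the next layer are polynomials. Applying (A) layer by layer, as in [6], shows that the network has
$$O\bigl((Nk^D)^{dD}\bigr)\text{ pieces, each of degree at most }k^D.\tag{7}$$

### 5.1 Excluding Bounded Size

Call a family of units *tame* if its members compute continuous functions of their inputs and, for each number of inputs, form a definable family in one fixed o-minimal expansion of the real field. Logistic, ramp, rectifier, Gaussian, triangular and raised-cosine units together are tame, with weighted-sum or distance input functions. Indeed, they are definable in $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal [11].

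**Theorem 5.1.** For every embedding into any $\mathbb R^d$ and every tame family of units, the least size of an $l$-accurate network for $P^*$ tends to infinity with $l$. Depth and weights are unrestricted.

*Proof.* Otherwise, by (1), networks of some fixed size $N$ achieve arbitrarily small errors.

Let $m$ be given. For $i=0,\dots,d$ in turn, choose a set $Y_i$ of $m$ register contents, and pairwise disjoint open cubes $Q_{i,a}$ around the points $\iota(a,0,0,\dots)$ with $a\in Y_i$. By continuity, $\iota(a,y^1,y^2,\dots)\in Q_{i,a}$ whenever all $y^k$ begin with sufficiently many zeros. We require all members of the later sets to begin with that many zeros. Each of the $m^{d+1}$ points $x=(a_0,\dots,a_d,0,\dots)$ with $a_i\in Y_i$ then satisfies $\iota(T^ix)\in Q_{i,a_i}$ for all $i\le d$.

Put $O_d(x)=Q_{d,a_d}$. For $i=d-1,\dots,0$, choose a network $F_i$ of size at most $N$ so accurate that $F_i(\iota(T^ix))\in O_{i+1}(x)$ for all these finitely many $x$. Put
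$$O_i(x)=Q_{i,a_i}\cap F_i^{-1}(O_{i+1}(x)).$$
This is an open neighbourhood of $\iota(T^ix)$, so the process can continue.

Let $G_i=F_{i-1}\circ\dots\circ F_0$, with $G_0$ the identity. Then $G_i(\iota(x))\in Q_{i,a_i}$ for all $i$. Hence the $(d+1)m$ sets $G_i^{-1}(Q_{i,a})$ have at least $m^{d+1}$ membership patterns. They belong to a definable family which does not depend on $m$. For large $m$, this contradicts (B). □

As a consequence, $P^*$ has no best embedding, in a sense reminiscent of Blum's speed-up theorem [8]. Let $N_\iota(l)$ be the least size of an $l$-accurate network for $P^*$ with one hidden layer of logistic units.

**Corollary 5.2.** For every embedding $\iota$, in any dimension, and every non-decreasing unbounded $\varphi$, there is an embedding $\iota'$ into the plane with $N_{\iota'}(l)\le\varphi(N_\iota(l))$ for all large $l$.

*Proof.* Such networks approximate every continuous function on a compact set [12], so $N_\iota$ is finite. It is non-decreasing, and unbounded by Theorem 5.1. Apply Theorem 4.6 with $g=\varphi\circ N_\iota$. □

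### 5.2 Embeddings in the Line

Counting intervals of monotonicity is a standard source of size bounds, see e.g. [21]. A packing argument makes the count independent of the embedding.

**Theorem 5.3.** Let $\iota$ be any embedding into $\mathbb R$, and let $F$ be $l$-accurate for $P^*$. If $\mathbb R$ can be partitioned into $M$ intervals on each of which $F$ is monotone, then $M\ge2^{\lceil l/2\rceil}-1$.

*Proof.* Put $m=2^{\lceil l/2\rceil}$. Call a set *separated* if its points are at least $\delta_l$ apart, and let $Y$ be a separated subset of $\iota(X)$ of maximum cardinality.

Let $\iota(y)\in Y$. Varying the odd positions up to $l$, we find $m$ solutions of $Tx=y$ whose images under $\iota$ are separated. List these images in increasing order. At least $m-M$ consecutive pairs lie in a common interval of monotonicity. The segment between such a pair has length at least $\delta_l$, and $F$ maps it into the open interval of radius $\delta_l/2$ around $\iota(y)$.

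These open intervals are disjoint for different points of $Y$, so all the segments have disjoint interiors. Their left endpoints form a separated subset of $\iota(X)$ with at least $(m-M)|Y|$ points. Hence $m-M\le1$. □

On the line, each layer of step, ramp or rectifier units subdivides an interval at $O(N)$ points. With $D$ hidden layers we have $M=O(N^D)$, and so $N=\Omega(2^{l/(2D)})$.

For one hidden layer of logistic units, clearing denominators turns $F'$ into a sum of at most $3^N$ real exponentials. Such a sum vanishes identically or has fewer than $3^N$ zeros, so $N=\Omega(l)$. Thus the dimension in Theorem 4.6 is optimal for logistic units as well.

### 5.3 Linear Resolution in the Plane

The embedding of Section 4 contains long blocks which add nothing to the resolution. For piecewise affine networks, some such loss is unavoidable. We will show that linear resolution forces the amplification of hints to grow, and at the same time prevents it from changing much between consecutive levels.

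**Theorem 5.4.** Let $\iota$ be an embedding into $\mathbb R^2$ with $\delta_l\ge2^{-Cl}$ for all $l$. For each $l$, let $F_l$ be $l$-accurate for $P^*$ and have $M_l$ affine pieces, with arbitrary coefficients. Then $M_l>2^{l/(100C)}$ for infinitely many $l$.

*Proof.* Put $c=1/(100C)$ and suppose that $M_l\le2^{cl}$ for all large $l$. Rescale so that $\iota(X)$ has diameter at most 1, which changes the resolutions by a constant factor. Write $s=\lceil4cl\rceil$, $\rho=\delta_{2s}$ and $\epsilon=\delta_l$. Then $\rho^3=\Omega(2^{-0.24l})$, so (1) gives
$$\epsilon/\rho^3=O(2^{-l/4}).\tag{8}$$

For each $x$, select the first piece of $F_l$ whose value at $\iota(x)$ is at distance less than $\epsilon/2$ from $\iota(Tx)$. Let $A_l(x)$ be its linear part, and $\|A_l(x)\|$ its operator norm. If $x$ and $y$ select the same piece, then
$$\bigl|A_l(x)(\iota(y)-\iota(x))-(\iota(Ty)-\iota(Tx))\bigr|\le\epsilon.\tag{9}$$

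Label $x$ by the pieces of $F_l$ and $F_{l+1}$ selected at $x$, and the piece of $F_l$ selected at $Tx$. For $i\in\{0,1,2\}$, an *$i$-companion* of $x$ is a point $y_i\ne x$ with the same label which differs from $x$ only in the first $s$ bits of register $i$.

If all other bits are fixed, then at most one of the $2^s$ completions per label lacks an $i$-companion. So a uniformly random $x$ lacks one of its three companions with probability at most $3\cdot2^{c(3l+1)-s}$. This is summable in $l$. By the Borel–Cantelli lemma, almost every $x$ is *good*, meaning that it has all three companions for all large $l$.

For good $x$ and large $l$, put $a_{ji}=\iota(T^jy_i)-\iota(T^jx)$ for $0\le i,j\le2$. Using (6), we have
$$|a_{ji}|\le1,\qquad|a_{ii}|\ge\rho,\qquad a_{ji}=0\ \text{ for }j>i.$$

*Claim 1: If $x$ is good, then $\|A_l(x)\|$ is bounded in $l$.*

Let $A$ be $A_l(x)$ or $A_{l+1}(x)$. By (9), $|Aa_{00}|\le\epsilon$ and $|Aa_{01}-a_{11}|\le\epsilon$. Every $z\in\mathbb R^2$ satisfies
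$$\det(a_{00},a_{01})\,z=\det(z,a_{01})\,a_{00}+\det(a_{00},z)\,a_{01}.$$
Apply $A$ and maximise the norm over $|z|\le1$. This gives
$$\Bigl|\,|\det(a_{00},a_{01})|\,\|A\|-\Delta\Bigr|\le4\epsilon,\qquad\text{where }\ \Delta:=|a_{11}|\max_{|z|\le1}|\det(a_{00},z)|\ge\rho^2.$$
Neither the determinant nor $\Delta$ depends on the choice of $A$. By (8), for large $l$ the determinant is non-zero and
$$\|A_{l+1}(x)\|\le\bigl(1+O(2^{-l/4})\bigr)\|A_l(x)\|.$$
The product of these factors converges, which proves the claim.

*Claim 2: If $x$ is good, then $\|A_l(Tx)\|\to\infty$.*

Let $B_0$ be the identity, $B_1=A_l(x)$ and $B_2=A_l(Tx)A_l(x)$. By (9),
$$|a_{ji}-B_ja_{0i}|\le\xi:=\epsilon\,(1+\|A_l(Tx)\|).$$
Choose coordinate projections $\pi_j$ with $|\pi_ja_{jj}|\ge\rho$. The $3\times3$ matrix $(\pi_ja_{ji})$ is triangular, and its determinant is at least $\rho^3$ in absolute value. The matrix $(\pi_jB_ja_{0i})$ factors through $\mathbb R^2$ and is therefore singular. If $\xi\le1$, the two determinants differ by at most $6((1+\xi)^3-1)\le42\xi$. So in any case $\xi\ge\rho^3/42$, and the claim follows from (8).

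Since $T$ preserves the uniform measure, there is an $x$ such that both $x$ and $Tx$ are good. Claim 1 for $Tx$ contradicts Claim 2 for $x$. □

By (7), networks of step, ramp or rectifier units with $D$ hidden layers therefore have size $\Omega(2^{l/(200CD)})$ for infinitely many $l$. For these networks, the third dimension in Theorem 3.1 is necessary.

### 5.4 Restricting the Weights

The construction in [5] has linear resolution and, for $P^*$, weights $2^{O(l)}$. Under these two conditions, no embedding avoids exponential size.

**Theorem 5.5.** For all positive integers $d,D,C$ there is $c>0$ with the following property. Let $\iota$ be an embedding into $\mathbb R^d$ with $\delta_l\ge2^{-Cl}$ for all $l$. For each $l$, let $F_l$ be an $l$-accurate network for $P^*$ with at most $D$ hidden layers of logistic, ramp or rectifier units, and with weights of absolute value at most $2^{Cl}$. Then $F_l$ has size at least $2^{cl}$ for infinitely many $l$.

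*Proof.* Put
$$B=(C+3)(D+1),\qquad n=2Cd,\qquad q=8d(B+C),\qquad c=\frac1{8dDq^n}.$$
Suppose that the size is below $2^{cl}$ for all large $l$. The activation functions are 1-Lipschitz. So for large $l$, the map $F_l$ is $2^{Bl}$-Lipschitz, and changing the activation functions uniformly by $\xi$ changes its output by at most $2^{Bl}\xi$.

The logistic function is analytic and bounded on the strip $|\operatorname{Im}z|\le1$. By Bernstein's theorem [22, Theorem 8.2], polynomials of degree $k$ approximate it on $[-a,a]$, for $a\ge1$, with error $O(a(1+1/a)^{-k})$. It is therefore within $2^{-(B+C)l}$ of a function which is a polynomial of degree $O(l^2)$ on an interval of length $O(l)$ and constant on either side.

Making this replacement gives a map $\tilde F_l$ within $\delta_l$ of $F_l$ on all of $\mathbb R^d$. By (7), for large $l$ it has at most $2^{2dDcl}$ pieces, of degree $l^{O(1)}$. Moreover,
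$$|\tilde F_l(z)-\iota(Tx)|\le2\delta_l+2^{Bl}|z-\iota(x)|.\tag{10}$$

Let $s$ be large and $\rho=2^{-2Cs}\le\delta_{2s}$. We compose networks of decreasing accuracy. Put $l_i=q^{n-i}s$ for $0\le i<n$, and $G_j=\tilde F_{l_{j-1}}\circ\dots\circ\tilde F_{l_0}$ for $0\le j\le n$. Since $\sum_{k>i}l_k\le2l_i/q$, inequalities (10) and (1) give
$$|G_j(\iota(x))-\iota(T^jx)|\le\sum_{i<n}2\delta_{l_i}2^{2Bl_i/q}=O\bigl(2^{-qs/(2d)}\bigr)<\rho/4.$$

Consider the $2^{(n+1)s}$ points $x$ which vanish outside the first $s$ bits of registers $0,\dots,n$. By (6), for any two of them some coordinate of some $G_j\circ\iota$ differs by more than $\rho/2$. All these values lie in a fixed bounded interval. The points are therefore distinguished by comparing the coordinates of the $G_j$ with $O(1/\rho)$ multiples of $\rho/2$.

There are at most $2^{4dDcq^ns}=2^{s/2}$ ways to choose one piece of each $\tilde F_{l_i}$. For each choice, (A) bounds the number of outcomes of the comparisons by $s^{O(1)}\rho^{-d}=s^{O(1)}2^{ns}$. Hence $2^{(n+1)s}\le s^{O(1)}2^{(n+1/2)s}$, which is false for large $s$. □

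## 6 Conclusions and Future Work

We have shown that the exponential size of the networks in [5] can be reduced to any unbounded rate of growth, for every finite covered program, by changing the embedding and adding a single input and output unit. For the program $P^*$ and the usual activation functions, bounded size is impossible.

The small networks are not meant for implementation. Their embeddings store precomputed consequences of the program, and they read their inputs with enormous precision. Theorem 5.5 shows that, at bounded depth, either the resolution or the weights must pay for any subexponential size. A count of hidden units in this setting should therefore be accompanied by bounds on both.

Three questions remain. First, for logistic units with unrestricted weights we have proved only a linear bound on the line, and no analogue of Theorem 5.4. See [16] for the difficulties which such weights cause in the Boolean setting. Second, $P^*$ is not acyclic, and we do not know whether one dimension allows arbitrarily slow growth for all acyclic programs. Third, Theorem 4.6 treats one application of the operator, while Theorem 3.1 uses $2n+1$ dimensions for $n$ iterations. It would be interesting to know whether the method of Section 4 reduces this to $n+1$.
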